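# How Many Neurons Must Fire? A Limit of Activation Sparsity through LayerNorm and Adversarial Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng et al. (2023) explain activation sparsity in MLP blocks as a step toward robustness against perturbations of hidden features. They find LayerNorm critical to it, and suggest that sparsity and robustness need not limit what a block can approximate. We ask how sparse an accurate LayerNorm-ed ReLU block can be when its width and weights are unrestricted. On almost all samples of any distribution, two active neurons suffice. On adversarially chosen features in dimension $d\ge12$, accuracy $\varepsilon$ costs $d\log(1/\varepsilon)$ active neurons, up to factors polylogarithmic in this quantity. The upper bound holds for every continuous target. For small $\varepsilon$, the lower bound holds for every non-affine $C^3$ target, and a perturbation of size $\varepsilon^{1/4}$ triggers it. Its proof rests on a new maximum principle for sparsely activated networks, obtained from the Borsuk–Ulam theorem and an induction over scales. Without LayerNorm the cost is at least polynomial in $1/\varepsilon$. With a clipped activation, gradient sparsity, unlike activation sparsity, can be kept independent of $\varepsilon$.

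## 1 Introduction

In a trained Transformer, each token activates a small fraction of the neurons of an MLP block, and the fraction falls as the model grows (Li et al., 2023). If silent neurons can be skipped, the cost of a block is governed by the number of neurons that fire. It is then natural to ask how far extra width can push this number down.

Peng et al. (2023) supply the ingredients of a precise question. They regard sparsity as a source of *implicit adversarial robustness*, that is, robustness to perturbations of hidden features. They find that a LayerNorm placed directly before the block is critical. They also remark, in their Section 4.1, that a sparse and robust block may still approximate well, because it can change which neurons fire from one input to another. This remark is not quantified, and their sparsity is measured only on samples. We therefore ask:

> If a LayerNorm-ed block of unlimited width must remain $\varepsilon$-accurate under perturbations of its hidden features, how many neurons must it be prepared to fire?

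Let $s(f,\varepsilon)$ be the least $s$ such that some ReLU block approximates $f$ within $\varepsilon$ on the sphere $\mathbb S^{d-1}$ and fires at most $s$ neurons at each point. For $d\ge 12$, every non-affine $C^3$ function $f$ with $|f|\le1$, and all small $\varepsilon$, we prove

$$
c\,\frac{d\log(1/\varepsilon)}{\log\big(d\log(1/\varepsilon)\big)}\;\le\; s(f,\varepsilon)\;\le\; C\,d\log d\,\log(1/\varepsilon),
\tag{1}
$$

where $c$ and $C$ are absolute constants. For $f(x)=x_1x_2$, "small" means $\varepsilon\le d^{-C}$. Thus multiplying two coordinates is nearly as expensive as computing an arbitrary continuous function.

The lower bound is the main result. The blocks in question have unboundedly many unbounded parameters, and those with $s=2$ are already dense in $L^2$. Counting parameters and estimating average errors therefore cannot prove it. The paper is organized as follows.

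- In Section 3, we introduce coordinates in which neurons become balls.
- In Section 4.1, we describe the argument informally.
- In Section 4.2, Theorem 1 constructs a block that attains the upper bound and fires only two neurons on most samples.
- In Section 4.3, Theorem 2 gives the maximum principle.
- In Section 4.4, Theorem 3 derives a local form of the lower bound.
- In Section 4.5, we discuss adversarial attacks, LayerNorm, zeroth biases and gradient sparsity.

In summary, we determine the worst-case number of active neurons up to logarithmic factors, jointly in dimension and precision. We also show that sparsity measured on samples gives no control over this number.

## 2 Related Works

Li et al. (2023) document activation sparsity across architectures. Peng et al. (2023, 2026) relate it to flatness and introduce gradient, or derivative, sparsity. These works ask why training produces sparsity. We study a limit that applies to every training procedure.

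Awasthi et al. (2024) study learning of one-hidden-layer networks with a bounded number of active neurons. They work on the hypercube, and comment that being both expressive and sparse everywhere appears harder on continuous domains. Li et al. (2026) prove nearly tight Rademacher bounds for such networks under norm constraints. Equation (1) measures how expressive the class is on the sphere, with no norm constraint.

The closest upper bound we know is that of Dasgupta and Tosh (2020). They approximate Lipschitz functions on the sphere using random projections followed by winner-take-all selection. Their parameters amount to about $d^2\log(1/\varepsilon)$ active units. Baykal et al. (2022) prove approximation results for sparse models with a separate hashing-based router. Theorem 1 uses ordinary ReLU neurons, needs no smoothness, and is nearly linear in $d$. Its random periodic covering follows an idea of Erdős and Rogers (1962).

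Classical lower bounds for shallow networks restrict the width or a norm of the weights; see Siegel and Xu (2024). We know of no earlier lower bound on the sphere that restricts only the number of active neurons and diverges as $\varepsilon\to0$. Inputs that destroy sparsity have been found experimentally (Krithivasan et al., 2020; Shumailov et al., 2021). We prove that accurate blocks must have them.

Several tools in the proof are borrowed. Lifting balls to hyperplanes is standard for power diagrams (Aurenhammer, 1987). The topological fact inside Lemma 5 is a known form of the Borsuk–Ulam theorem, which also follows from Fan (1952). Recovering finitely supported measures from projections with a polynomial loss appears in work on sliced Wasserstein distances (Carrière et al., 2017).

## 3 Preliminary

### 3.1 Notation

Throughout, $d\ge12$, $k=d-1$ and $z_+=\max(z,0)$. We write $B(x,r)$ for an open Euclidean ball, $\bar B(x,r)$ for its closure, and $2B$ for the concentric ball of twice the radius. Unspecified constants $c,C$ are positive and absolute.

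Normalization places tokens on a sphere, which we take to be the unit sphere $\mathbb S\subset\mathbb R^d$. The centering step of LayerNorm only lowers the dimension by one. Its affine parameters, and any fixed zeroth bias added after it, can be absorbed into the weights. A *block* is a finite sum

$$F(x)=L(x)+\sum_j v_j\,\sigma(w_j\cdot x+b_j),$$

where $L$ is affine and $\sigma(z)=z_+$ unless stated otherwise. Lower bounds are stated for scalar outputs, and apply to each coordinate of a vector output.

### 3.2 Activation Sparsity and Curved Targets

**Definition 1 (Activation sparsity).** Neuron $j$ *fires* at $x$ if $w_j\cdot x+b_j>0$. For an integer $s\ge1$, a block is *$s$-sparse on $U$* if at most $s$ neurons fire at each point of $U$.

Given $x_0\in\mathbb S$, rotate it to $(0,\dots,0,1)$ and use the stereographic chart

$$\chi(u)=\frac{(2u,\;1-|u|^2)}{1+|u|^2},\qquad u\in\mathbb R^k.$$

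It satisfies $|\chi(u)-x_0|\le2|u|$. For a function $f$ on $\mathbb S$, put $f^\flat(u)=(1+|u|^2)f(\chi(u))$. This map commutes with taking positive parts, and it sends the affine functions onto $\operatorname{span}\{1,u_1,\dots,u_k,|u|^2\}$. In the chart, a nonempty firing region is therefore a ball, a half-space, the exterior of a ball or point, or all of $\mathbb R^k$.

**Definition 2 (Curved target).** Let $0<\nu\le1$. A function $f$ is *$\nu$-curved at $x_0$* if the following hold on $B(0,\nu)$: $f^\flat$ is $C^3$, its third directional derivatives are bounded by $1/\nu$, and $\partial_e\partial_{e'}f^\flat\ge\nu$ for some fixed orthonormal pair $e,e'$.

For example, $f=x_1x_2$ has $f^\flat=4u_1u_2/(1+|u|^2)$. It is $\nu$-curved at $(0,\dots,0,1)$ with $\nu$ independent of $d$.

**Lemma 1.** Every $C^3$ function on $\mathbb S$ that is not the restriction of an affine function is $\nu$-curved at some point, for some $\nu>0$.

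The proof is in Appendix A.

### 3.3 Ball Networks and Domes

We extend blocks off the sphere by adding a height $h\ge0$. On $\mathbb H=\mathbb R^k\times[0,\infty)$, the words *affine* and *convex* always refer to the coordinates $(u,\,|u|^2+h)$. For a ball $B_i=B(c_i,r_i)$, define

$$\pi_i(u)=r_i^2-|u-c_i|^2,\qquad q_i(u,h)=\pi_i(u)-h .$$

Each $q_i$ is affine on $\mathbb H$, and each difference $\pi_i-\pi_l$ is an ordinary affine function of $u$.

**Definition 3 (Ball network).** A *ball network* is a function $G=L+\sum_i a_i(q_i)_+$ on $\mathbb H$, with $L$ affine and finitely many distinct balls $B_i$. It is *$s$-sparse on $\Omega\subset\mathbb R^k$* if every point of $\Omega$ lies in at most $s$ of the balls.

Ball networks are preserved by linear combinations and by substitutions $(u,h)\mapsto(y+ru,r^2h)$ with $r>0$.

The *dome* over $\bar B(x,\rho)$ is $Q(x,\rho)=\{(u,h)\in\mathbb H:|u-x|^2+h\le\rho^2\}$. Its boundary consists of the *floor*, where $h=0$, and the *lid*, where $|u-x|^2+h=\rho^2$. The lid is convex, and the dome is the convex hull of its floor.

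## 4 The Activation Cost of Adversarial Accuracy

### 4.1 Illustration

After LayerNorm, a neuron can fire on an arbitrarily small cap. Two such neurons form a plateau, and disjoint plateaus can cover almost all samples. An adversary, however, can enter the gaps between them. Overlapping plateaus close the gaps and reduce the error by a constant factor, at a cost of about $d\log d$ active neurons. Repeating this at finer scales gives the upper bound.

To see why the repetition is needed, follow a level set of the block from a point inside the sphere, without crossing a kink. If far fewer than $d$ kinks meet at any point, the level set reaches the sphere. Values on the sphere then control values inside, where kinks can be detected.

If on the order of $d$ kinks do meet, then the boundary of one firing region passes through on the order of $d$ others. We call such a neuron deeper, and bound its contribution first. In an $s$-sparse block the depth can increase in this way only $O(1+s/d)$ times. Each increase loses a factor polynomial in $d$ and $s$.

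Nearly identical neurons need special care, since they can carry huge weights that almost cancel. We bound only their sums, and use a topological argument that treats each such group as a single obstacle.

### 4.2 Sparse Blocks That Are Accurate Everywhere

**Theorem 1 (Sparsity on samples and in the worst case).** Let $f$ be a continuous, possibly vector-valued, function on $\mathbb S$ with $|f|\le1$. Let $\mathcal D$ be a Borel probability measure on $\mathbb S$, and let $0<\varepsilon\le1/2$. There is a block $F$ such that:

1. $|F-f|\le\varepsilon$ on $\mathbb S$;
2. at most $Cd\log d\log(1/\varepsilon)$ neurons fire at each point of $\mathbb S$;
3. with probability at least $1-\varepsilon$ over $x\sim\mathcal D$, exactly two neurons fire and $\nabla F(x)=0$.

*Proof.* **A multiple covering.** Take a Poisson process on $\mathbb R^k/3\mathbb Z^k$ with $P$ expected points per unit ball, and extend it periodically. The grid of spacing $k^{-2}$ has $(3k^2)^k$ points in the torus and covering radius at most $1/k$.

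Around a grid point, the ball of radius $1-2/k$ contains at least $P/16$ points in expectation, and the ball of radius $1+1/k$ contains at most $eP$. By the Poisson Chernoff bounds, these counts are at least $P/32$ and at most $6P$, except with probability $2e^{-cP}$.

Take $P=Ck\log k$ and apply a union bound. We obtain a locally finite set $Y$ such that every $u$ is within $1-1/k$ of at least $P/32$ points of $Y$, and within $1$ of at most $6P$ of them.

**Reducing the error.** The plateau

$$\beta(u)=\frac{(1-|u|^2)_+-\big((1-1/k)^2-|u|^2\big)_+}{1-(1-1/k)^2}$$

satisfies $\frac1{192}\le\frac1{6P}\sum_{y\in Y}\beta(u-y)\le1$. For continuous, compactly supported $g$, put

$$T_rg(u)=\frac1{6P}\sum_{y\in Y}g(ry)\,\beta(u/r-y).$$

By uniform continuity, $\|g-T_rg\|_\infty\le(1-\frac1{200})\|g\|_\infty$ for all small $r$. The sum is finite, fires at most $12P$ neurons at a point, and uses only balls within distance $r$ of the support of $g$. Iterating on the residual gives relative error $\varepsilon$ with $CP\log(1/\varepsilon)$ active neurons.

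A partition of unity splits any continuous $f_1$ on $\mathbb S$ into parts supported in $\{x_d\ge-1/2\}$ and $\{x_d\le1/2\}$. Treat these parts in the two opposite charts. If $|f_1|\le2$, this approximates $f_1$ within $\varepsilon/2$ using $CP\log(1/\varepsilon)$ active neurons. All pre-activations can be made negative on $\mathbb S$ outside any prescribed neighborhood of the support of $f_1$.

**Two neurons on samples.** The Vitali–Besicovitch theorem (Mattila, 1995, Theorem 2.8) states that any Radon measure is covered, up to a null set, by disjoint closed balls chosen from a family containing arbitrarily small balls about each point of its support. Hence there are finitely many disjoint caps $\{w_j\cdot x\ge t_j\}$, with $w_j\in\mathbb S$, on each of which $f$ oscillates by at most $\varepsilon/4$, and whose union $Z$ has $\mathcal D(Z)\ge1-\varepsilon$.

For small $\tau>0$, the enlarged caps $\{w_j\cdot x\ge t_j-2\tau\}$ are still disjoint. Set

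$$F_0(x)=\sum_j \frac{f(w_j)}{\tau}\big[(w_j\cdot x-t_j+2\tau)_+-(w_j\cdot x-t_j+\tau)_+\big].$$

Then $|F_0|\le1$. At each point of $Z$, the block $F_0$ is locally constant and fires two neurons.

Obtain $f_1$ from $f-F_0$ by shortening each value by $\varepsilon/2$, stopping at zero. It vanishes near $Z$. Adding the above approximation of $f_1$ to $F_0$ gives $F$. ∎

Items 1 and 2, and the count in item 3, also hold for the J-SquaredReLU $\sigma(z)=z_++z_+^2/2$ of Peng et al. (2023). Indeed, $\sigma(\tau z)/\tau\to z_+$ uniformly on bounded sets as $\tau\downarrow0$, and this rescaling preserves firing regions.

### 4.3 A Maximum Principle for Sparse Networks

Fix $N\ge N_0ks$, where $N_0$ is a sufficiently large absolute constant, and set

$$m=\Big\lfloor\frac{k-3}8\Big\rfloor\ge\frac d{20},\qquad \delta=N^{-8},\qquad \eta=N^{-18},\qquad \omega=N^{-101}.$$

The first three lemmas concern only the geometry of balls. Their proofs are in Appendix A.

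**Lemma 2 (Few large regions are near a point).**

(a) Suppose that every point of $B(x,r)$ lies in at most $s$ members of a family of sets. Among the members that are unions of open balls of radius $r$, at most $2ks$ are within distance $r/(4k)$ of $x$.

(b) Given at most $6ks$ spheres, points or hyperplanes, $B(x,r/(4k))$ contains a closed ball of radius $4r/N^3$ that meets none of them.

Call two balls *$\gamma$-close* if $|c_i-c_l|+|r_i-r_l|\le\gamma\min(r_i,r_l)$. The *$\gamma$-clusters* of a family are the connected components of this relation.

**Lemma 3 (Clusters are thin).** Let $\gamma\le N^{-2}$. Consider balls centered in $\Omega$ such that every point of $\Omega$ lies in at most $s$ of them. If $B_i$ and $B_j$ belong to the same $\gamma$-cluster, then

$$|c_i-c_j|+|r_i-r_j|\le2s\gamma r_j,\qquad |\pi_i-\pi_j|\le10s\gamma r_j^2\ \text{ on }2B_j .$$

**Lemma 4 (Contact forces overlap).** Suppose that the closures of $4m$ balls share a point, and no two of the balls are $\delta$-close. Then one of them, $B_j$, has a boundary point $p$ such that $B(p,\eta r_j)$ is contained in at least $m$ of the others.

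The next lemma moves an interior value to the floor without loss.

**Lemma 5 (Level sets reach the floor).** Let $G$ be a ball network, and let $z$ be an interior point of a dome $Q$. Partition the neurons into groups, and define the *kink set* of a group $J$ by $Z_J=Q\cap\bigcup_{i\in J}\{q_i=0\}$. Suppose that

1. $z\notin\operatorname{conv}Z_J$ for every $J$;
2. every point of $Q$ lies in at most $4m$ kink sets.

Then $G(z)=G(y)$ for some $y$ on the floor of $Q$.

*Proof.* Let $P$ be the set of points of $Q$ where every $q_i$ is zero or has the same sign as at $z$. It is compact and convex, it contains $z$ in its interior, and $G$ is affine on it.

Choose a $k$-dimensional space of directions along which this affine function is constant. For $\xi$ in its unit sphere $S^{k-1}$, let $y(\xi)$ be the point where the ray from $z$ in direction $\xi$ leaves $P$. This point depends continuously on $\xi$, and $G(y(\xi))=G(z)$.

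Suppose that no $y(\xi)$ is on the floor. Then the preimages of the kink sets and of the lid form a finite closed cover of $S^{k-1}$, of multiplicity at most $4m+1$. No member contains two antipodal points, because $z$ lies between $y(\xi)$ and $y(-\xi)$. By compactness, both properties persist when the members are replaced by small open neighborhoods.

Let $(\phi_a)$ be a partition of unity subordinate to this open cover. Choose vectors $e_a\in\mathbb R^{k-1}$ such that any $k-1$ or fewer are linearly independent. By the Borsuk–Ulam theorem, the continuous map $\sum_a\phi_a e_a:S^{k-1}\to\mathbb R^{k-1}$ takes equal values at some $\xi$ and $-\xi$. No $\phi_a$ is positive at both points. We obtain a nontrivial linear relation among at most $8m+2\le k-1$ of the $e_a$, a contradiction. ∎

Now let $G$ be $s$-sparse on an open set $\Omega$. Call a ball $B_j$ *inner* if $2B_j\subset\Omega$. Form the $\omega$-clusters of the balls centered in $\Omega$. Let $G_j$ be the sum of $a_i(q_i)_+$ over the cluster containing $B_j$.

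**Theorem 2 (Maximum principle).** Let $G$ be a ball network that is $s$-sparse on $\Omega$, with $|G(u,0)|\le\varepsilon$ for $u\in\Omega$. Put $\Lambda=N^{150\lceil(s+1)/m\rceil}$.

(i) For every inner ball $B_j$, we have $\sup_{\mathbb H}|G_j|\le\Lambda\varepsilon$.

(ii) Suppose that $\bar B(x,\rho)\subset\Omega$, and that every ball whose boundary meets $\bar B(x,\rho)$ is inner. Then $|G|\le N\Lambda\varepsilon$ on $Q(x,\rho)$.

The proof is in Appendix B. Neither the width, nor the weights, nor the range of radii enters the bound.

### 4.4 Accuracy, Perturbations and Activation Sparsity

Combining Theorem 2 with a finite difference that removes the target gives the main theorem.

**Theorem 3 (Sparse blocks have adversarial errors).** Let $f$ be $\nu$-curved at $x_0$, let $0<R\le1$, and let $U=\{x\in\mathbb S:|x-x_0|\le R\}$. Every ReLU block $F$ that is $s$-sparse on $U$ satisfies

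$$\sup_{U}|F-f|\ \ge\ \nu^5R^2\,(ds)^{-C(1+s/d)} .$$

*Proof.* Let $\varepsilon$ be the supremum, and put $g=f^\flat$ and $N=3N_0ks$. Let $\Gamma$ be the constant $N\Lambda$ of Theorem 2 for sparsity $3s$. Since $m\ge d/20$, we have $\Gamma\le(ds)^{C(1+s/d)}$.

**Reduction to a ball network.** Put $R_0=R\nu/2$. On $B(0,R_0)$, at most $s$ neurons fire at each point and $|F^\flat-g|\le2\varepsilon$.

Every unbounded firing region is a union of balls of radius $R_0$. By Lemma 2, there is a ball $\Omega_0=B(u_0,R_0/N^3)\subset B(0,R_0)$ that meets the boundary of none of these regions. On $\Omega_0$, the corresponding neurons can be dropped or absorbed into the affine part. Thus $F^\flat=G(\cdot,0)$ on $\Omega_0$, for a ball network $G$ that is $s$-sparse there.

Set

$$r=\frac{R\nu^2}{512\,\Gamma N^{12}},\qquad \rho=\frac r{N^3},\qquad w=\frac{\rho}{N^3}.$$

Then $B(u_0,16r)\subset\Omega_0$. By Lemma 2 again, some $\bar B(u_1,4\rho)\subset B(u_0,r)$ meets no sphere $\partial B_i$ with $r_i\ge r$.

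**Removing the target.** For $y\in B(u_1,\rho)$, define

$$E_y(u,h)=g(y)-3G(y+u,h)+3G(y+2u,4h)-G(y+3u,9h).$$

This ball network is $3s$-sparse on $\Omega=B(0,4r)$. At $h=0$ it differs from a third difference of $g$ by at most $14\varepsilon$. Hence $|E_y(u,0)|\le14\varepsilon+64r^3/\nu$ on $\Omega$.

A ball of $E_y$ whose boundary meets $\bar B(0,\rho)$ comes from a ball of $G$ whose boundary meets $\bar B(u_1,4\rho)$. Its radius is therefore less than $r$, so it is inner. Theorem 2(ii), applied at the point $(0,\rho^2)$, gives

$$|g(y)-\bar G(y)|\le\Gamma\,(14\varepsilon+64r^3/\nu)\quad\text{for } y\in B(u_1,\rho),\tag{2}$$

where $\bar G(y)=3G(y,\rho^2)-3G(y,4\rho^2)+G(y,9\rho^2)$.

**The function $\bar G$ has few kinks.** Only balls of radius at least $\rho$ contribute to $\bar G$. Each contributes at most three spheres of kinks, all contained in that ball. By Lemma 2, some ball of radius $4w$ inside $B(u_1,\rho)$ meets none of these spheres.

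On this ball, $\bar G\in\operatorname{span}\{1,u_1,\dots,u_k,|u|^2\}$, where $u_1,\dots,u_k$ denote the coordinate functions. Its mixed second difference with steps $we$ and $we'$ is therefore zero. The same difference of $g$ is at least $\nu w^2$. So (2) gives

$$\nu w^2\le56\,\Gamma\varepsilon+256\,\Gamma r^3/\nu .$$

By the choice of $r$, the last term is at most $\nu w^2/2$. Consequently,

$$\varepsilon\ge\frac{\nu w^2}{112\,\Gamma}\ge\nu^5R^2\,\Gamma^{-3}N^{-37}.\qquad∎$$

### 4.5 Discussions on Theorem 3

#### 4.5.1 Implicit Adversarial Attacks on Sparsity

**Corollary 1.** Let $f$ be $\nu$-curved at $x_0$, and let $0<\varepsilon\le(\nu/d)^{C'}$ for a sufficiently large absolute constant $C'$. Suppose that a ReLU block is $\varepsilon$-accurate at all points of $\mathbb S$ within distance $\varepsilon^{1/4}$ of $x_0$. Then one of these points fires at least

$$c\,\frac{d\log(1/\varepsilon)}{\log(d\log(1/\varepsilon))}$$

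neurons.

*Proof.* Let $s\ge1$ be the least integer for which the block is $s$-sparse on this neighborhood, and put $\ell=\log(1/\varepsilon)$. Since $\nu^5\ge\varepsilon^{1/4}$, Theorem 3 gives $\ell/4\le C(1+s/d)\log(ds)$.

If $s>d\ell$, we are done. Otherwise $1+s/d\ge\ell/(8C\log(d\ell))$. The right side is at least $2$ when $C'$ is large, so $s/d$ is at least half of it. ∎

Lemma 1, Theorem 1 and Corollary 1 together prove (1).

The corollary applies in particular to the block of Theorem 1. On nearly every sample, that block fires two neurons and has zero input gradient. It is thus excellent by both samplewise measures used by Peng et al. (2023). Nevertheless, a perturbation whose size tends to zero with $\varepsilon$ makes it fire a number of neurons that tends to infinity.

#### 4.5.2 LayerNorm and Zeroth Biases

The logarithmic cost depends on perturbed features being normalized before they enter the block.

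**Proposition 1.** Suppose that $f$ has second derivative at least $\nu$ along a segment of length $\ell$ in $\mathbb R^d$. If a ReLU block fires at most $s$ neurons at each endpoint, then its uniform error on the segment is at least $\nu\ell^2/(16(2s+1)^2)$.

*Proof.* A neuron that fires on the segment fires at an endpoint, an observation also used by Li et al. (2026). So the block is affine on a subsegment of length $\ell/(2s+1)$. Take the second difference at the endpoints and midpoint of this subsegment. ∎

Without normalization, the cost is therefore at least of order $\varepsilon^{-1/2}$. The same holds if accuracy is required under perturbations of a zeroth bias, since these act after LayerNorm and move the token off the sphere. In fixed dimension, LayerNorm thus reduces the necessary number of active neurons exponentially. This reason for its importance is independent of training.

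#### 4.5.3 Gradient Sparsity versus Activation Sparsity

Peng et al. (2023) argue that gradient sparsity, which counts the neurons with $\sigma'\neq0$, is more stable than activation sparsity. For the clipped ReLU the two are provably different.

**Proposition 2.** Let $\sigma(z)=\min(z_+,1)$. Every continuous $f$ on $\mathbb S$ can be approximated uniformly, to any accuracy, by a block in which at most $d$ pre-activations lie in $[0,1]$ at each input. The number of firing neurons still obeys Corollary 1.

*Proof.* Start from a ReLU approximation, rescaled so that its pre-activations satisfy $|\ell_j|\le1$ on $\mathbb S$. For $1\le a\le T$, choose affine functions $\ell_{j,a}$ within $1/T$ of $\ell_j-a/T$ on $\mathbb S$. Choose them generically, so that no $d+1$ have a common zero.

For $M\ge T$, the average $\frac1T\sum_a\sigma(M\ell_{j,a})$ is within $3/T$ of $(\ell_j)_+$. By compactness, for large $M$ no $d+1$ of the slabs $\{0\le M\ell_{j,a}\le1\}$ meet on $\mathbb S$. Taking $T$ large and then $M$ large proves the first claim. The second follows from $\sigma(z)=z_+-(z-1)_+$. ∎

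## 5 Conclusion

A LayerNorm-ed ReLU block can be accurate everywhere while firing two neurons on nearly all samples. Its worst-case cost, however, is the dimension times the number of bits of precision, up to logarithmic factors. No amount of width removes this cost.

The logarithmic gap in (1) remains open, as do dimensions $3\le d\le11$ and compositions of several blocks. Theorem 1 places no limit on width and makes no claim about what training finds. The constants in Theorem 3 are too large to give numerical predictions for current models.

Finally, Theorem 3 does not extend verbatim to J-SquaredReLU. That activation satisfies $\sigma(2z)-2\sigma(z)=z_+^2$, so it computes $x_1x_2$ exactly with four active neurons. Whether it can beat the rate in (1) for all continuous targets is open.

## Appendix A. Proof of Lemmas

We use two elementary facts.

**(F1)** Let $\xi$ be uniform on the unit sphere of a space whose dimension is between $3$ and $k$. For every vector $b$ in that space, $\Pr(|\xi\cdot b|<\mu|b|)\le\mu\sqrt k$. This holds because each coordinate of $\xi$ has density at most $\sqrt k/2$.

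**(F2)** If $(a,b)\ne(0,0)$, the set of $\vartheta\in[0,2\pi]$ with $|a+b\cos(\vartheta-\vartheta_0)|\le\zeta(|a|+|b|)$ has measure at most $C\sqrt\zeta$. Indeed, for $\zeta\le1/4$ the set is empty unless $|a|\le2|b|$. In that case the cosine is confined to an interval of length at most $6\zeta$.

**Proof of Lemma 1.** Extend $f$ to be homogeneous of degree one, so that $f^\flat(u)=f(2u,1-|u|^2)$. The Hessian of $f^\flat$ at $0$ equals $4\nabla^2f(x_0)|_{x_0^\perp}$ plus a multiple of the identity. Hence $f$ is curved at $x_0$ unless $\nabla^2f(x_0)|_{x_0^\perp}=\lambda(x_0)I$.

Suppose that this identity holds everywhere. By homogeneity, $\nabla^2f(x)x=0$. So in local coordinates on $\mathbb S$, the map $y=\nabla f$ satisfies $\partial_ay=\lambda\,\partial_ax$. Equality of mixed partials gives $\partial_b\lambda\,\partial_ax=\partial_a\lambda\,\partial_bx$, so $\lambda$ is constant. Thus $y=\lambda x+y_0$, and $f=x\cdot y=\lambda+y_0\cdot x$ on $\mathbb S$. ∎

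**Proof of Lemma 2.** (a) Take $x=0$ and $r=1$. A member in question contains a ball $B(y,1)$ with $|y|\le1+1/(3k)$. One of the $2k$ points $p=\pm e_a/\sqrt k$ has $p\cdot y\ge|y|/k$, and therefore

$$|y-p|^2\le|y|^2-2|y|/k+1/k<1 .$$

The last inequality holds at $|y|=0$ and at $|y|=1+1/(3k)$, and in between by convexity. So the member contains one of these $2k$ points. Each of them lies in at most $s$ members.

(b) Choose a center uniformly in $B(x,a)$, where $a=r/(8k)$. Any sphere or hyperplane meets $B(x,a)$ in part of the boundary of a convex subset of that ball. The area of this part is at most that of $\partial B(x,a)$.

Integrating over parallel surfaces shows that the center is within distance $w$ of a given object with probability at most $2wk/a$. For $w=4r/N^3$, the union bound is $384k^3s/N^3<1$. ∎

**Proof of Lemma 3.** Along a path of at most $s$ edges from $B_j$, all radii are at most $(1+\gamma)^sr_j\le2r_j$. So the first inequality holds for every ball $B_i$ on the path. It implies $c_j\in B_i$.

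If the cluster had more than $s$ members, it would contain a connected set of $s+1$ members including $B_j$. All of them would contain $c_j\in\Omega$, which is impossible. Hence the first inequality holds throughout the cluster.

Finally, on $2B_j$ we have $|\pi_i-\pi_j|\le3r_j|r_i-r_j|+5r_j|c_i-c_j|$, which gives the second inequality. ∎

**Proof of Lemma 4.** Put the common point at the origin. Set $\mu=N^{-3}$ and $\kappa=\delta\mu/6$. By (F1), some unit vector $\xi$ satisfies $|\xi\cdot b|\ge\mu|b|$ for all the at most $k^2$ vectors $b=c_i$ and $b=c_i-c_l$. After possibly replacing $\xi$ by $-\xi$, the set $I=\{i:\xi\cdot c_i\ge0\}$ has at least $2m$ elements.

Since $\pi_i(0)\ge0$, we can write $\pi_i(y\xi)=(\tau_i-y)(y+\tau_i')$ with $\tau_i,\tau_i'\ge0$ and $\tau_i-\tau_i'=2\xi\cdot c_i$. For $i\in I$,

$$2r_i\ \ge\ \tau_i=\xi\cdot c_i+\sqrt{(\xi\cdot c_i)^2+r_i^2-|c_i|^2}\ \ge\ \mu r_i .$$

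Let $\tau=\min_{i\in I}\tau_i$ and $I'=\{i\in I:\tau_i<(1+\kappa)\tau\}$.

*Case 1: $|I\setminus I'|\ge m$.* Take $j\in I$ with $\tau_j=\tau$, and let $p=\tau\xi\in\partial B_j$. For $i\in I\setminus I'$,

$$\pi_i(p)\ge\tfrac\kappa2\tau_i\tau_j\ge\tfrac12\kappa\mu^2r_ir_j .$$

*Case 2: $|I'|\ge m+1$.* For $i\in I'$ we have $\tau/2\le r_i\le2\tau/\mu$. Suppose that distinct $i,l\in I'$ had $|\tau_i'-\tau_l'|\le\kappa\tau$. Then $|\xi\cdot(c_i-c_l)|\le\kappa\tau$, so $|c_i-c_l|\le\kappa\tau/\mu$. Since $r_i=|\tau_i\xi-c_i|$, it would follow that

$$|c_i-c_l|+|r_i-r_l|\le3\kappa\tau/\mu\le\delta\min(r_i,r_l),$$

contrary to the hypothesis.

Take $j\in I'$ with the least $\tau_j'$, and let $p=-\tau_j'\xi\in\partial B_j$. Every other $i\in I'$ then has

$$\pi_i(p)\ge\kappa\tau^2\ge\tfrac14\kappa\mu^2r_ir_j .$$

In both cases, at least $m$ indices $i$ satisfy

$$r_i-|p-c_i|\ge\frac{\pi_i(p)}{2r_i}\ge\frac{\delta\mu^3}{48}r_j\ge\eta r_j.\qquad∎$$

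## Appendix B. Proof of Theorem 2

Define the *depth* of an inner ball $B_j$ as the maximum, over $p\in\partial B_j$, of the number of balls of $G$ that contain $B(p,\eta r_j)$. The depth is at most $s$. Let $M_n$ be the maximum of $\varepsilon$ and the numbers $\sup_{\mathbb H}|G_j|$, taken over inner balls of depth at least $n$. Then $M_{s+1}=\varepsilon$, so part (i) follows from

$$M_n\le N^{150}M_{n+m}.\tag{3}$$

Fix an inner ball $B_j$ of depth at least $n$, witnessed by $p\in\partial B_j$. All definitions are invariant under translation and scaling, so assume $B_j=B(0,1)$. Put

$$\theta=N^{-19},\qquad\lambda=N^{-46},\qquad t=\lambda^2/2,\qquad W=\bar B(p,3\theta).$$

Neurons whose balls miss $W$ vanish above $W$. Among the balls that meet $W$, call those of radius at least $\eta/8$ *large* and the others *small*. We record three facts.

- By Lemma 2(a), there are at most $N$ large balls.
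- By Lemma 3, every member of the $\omega$-cluster of $B_j$ meets $W$ and is large.
- Every small ball satisfies $2B_i\subset B(p,\eta)\subset\Omega$, so it is inner.

For distinct large balls, write $\Delta_{il}(u)=\pi_i(u)-\pi_l(u)=a+b\cdot u$, and set $\|\Delta_{il}\|=|a|+|b|>0$.

**Step 1: choosing a vertical test line.** We claim that some $u\in\bar B(p,2\theta)$ with $\pi_j(u)=t$ satisfies

$$|\Delta_{il}(u)|>\lambda\|\Delta_{il}\|\qquad\text{for all distinct large }B_i,B_l,\tag{4}$$

$$|\pi_i(u)-t|>20s\delta r_i^2\qquad\text{for all small }B_i\text{ with }r_i^2\ge t/2.\tag{5}$$

By (F1), choose a unit vector $e\perp p$ such that the gradient $b$ of every $\Delta_{il}$ has a projection of length at least $N^{-3}|b|$ on $\operatorname{span}(p,e)$. Let

$$u=\sqrt{1-t}\,(p\cos\vartheta+e\sin\vartheta),\qquad\vartheta\text{ uniform on }[0,\theta].$$

By (F2), condition (4) fails with probability at most $CN^2\sqrt{\lambda N^3}/\theta=CN^{-1/2}$.

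For (5), put $\zeta=20s\delta\le N^{-7}$ and consider the small balls with radii in $[r,2r)$, where $r\le\eta/8$. Along the arc, $\pi_i(u)-t$ is a constant plus $2c_i\cdot u$. This sinusoid has amplitude at least $1$, because $c_i\in B(p,\eta)$. By (F2), each such ball violates (5) with probability at most $Cr\sqrt\zeta/\theta$.

A violation requires $\pi_i(u)\ge-\zeta r_i^2$, so the ball must be within distance $\zeta r\le r/(8k)$ of the arc. The arc is covered by at most $1+8k\theta/r$ balls of radius $r/(8k)$ centered on it. By Lemma 2(a), at most $2ks(1+8k\theta/r)$ balls in this range of radii can violate (5).

Since $r/\theta\le N$, this range contributes probability at most

$$Cks\,(r/\theta+8k)\sqrt\zeta\le CN^{-3/2}.$$

There are $O(\log N)$ dyadic ranges between $\sqrt{t/2}$ and $\eta/8$. The total failure probability is less than one when $N_0$ is large, which proves the claim.

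Fix such a $u$, and let $H=[t-11s\omega,\ t+11s\omega]$. For every small ball and every $h\in H$,

$$|q_i(u,h)|>10s\delta r_i^2 .\tag{6}$$

If $r_i^2\ge t/2$, this follows from (5) and $11\omega\le5\delta t$. Otherwise $q_i(u,h)\le-t/4$, which also gives (6).

**Step 2: bounding $G$ on the test line.** Obtain $G'$ from $G$ by deleting every $\omega$-cluster that contains an inner ball of depth at least $n+m$. At most $s$ clusters are nonzero at any point above $\Omega$. Hence $|G-G'|\le sM_{n+m}$ above $\Omega$, and $|G'(\cdot,0)|\le(s+1)M_{n+m}$ on $\Omega$.

We apply Lemma 5 to $G'$ on the dome $Q=Q(u,\lambda)$, which lies above $W$. Omit the balls that miss $W$. Each remaining large ball forms its own group, and the remaining small balls are grouped into their $\delta$-clusters.

Take $z=(u,h)$ with $h\in H$, excluding the finitely many heights at which some $q_i$ vanishes. This is an interior point of $Q$.

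*Condition 1.* The kink set of a large ball is convex and misses $z$. Now consider a group of small balls containing $B_i$. By Lemma 3, its kink set lies in the convex slab $\{|q_i|\le10s\delta r_i^2\}$. By (6), this slab misses $z$.

*Condition 2.* By (4), no $\Delta_{il}$ vanishes on $\bar B(u,\lambda)$. So the kink sets of the large balls are pairwise disjoint.

Suppose that the kink sets of $4m$ small groups shared a point. Choosing a suitable ball from each group gives $4m$ balls whose closures share a point, no two of them $\delta$-close. By Lemma 4, one of them, $B_i$, has a boundary point $p'$ such that $B(p',\eta r_i)$ lies in $m$ other small balls.

Also $B(p',\eta r_i)\subset2B_i\subset B(p,\eta)$, and $B(p,\eta)$ lies in $n$ large balls of $G$. Thus $B_i$ has depth at least $n+m$ and was deleted, a contradiction. Every point therefore lies in at most $(4m-1)+1$ kink sets.

Lemma 5 now gives $|G'(z)|\le(s+1)M_{n+m}$. Restoring the deleted clusters and using continuity in $h$, we obtain

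$$|G(u,h)|\le(2s+1)M_{n+m}\qquad\text{for all }h\in H.\tag{7}$$

**Step 3: recovering the cluster from the line.** The function $\varphi(h)=G(u,h)$ is piecewise linear, with a slope jump $a_i$ at $h_i=\pi_i(u)$. By (6), only large balls have $h_i\in H$. By (4), their heights are distinct.

Let $J$ be the $\omega$-cluster of $B_j$. By Lemma 3, $|h_i-t|\le10s\omega$ for $i\in J$.

Fix $z^*=(u^*,h^*)\in\mathbb H$. We may assume $|u^*|\le2$, since otherwise $G_j(z^*)=0$. Put $\psi_i=(q_i(z^*))_+\in[0,2]$ for $i\in J$, and $\psi_i=0$ for the other large balls. We claim that all pairs of large balls satisfy

$$|\psi_i-\psi_l|\le\frac8\omega\|\Delta_{il}\|\le\frac8{\omega\lambda}|h_i-h_l|.\tag{8}$$

The second inequality is (4). The first is trivial if $i,l\notin J$. If $i,l\in J$, it follows from $|\psi_i-\psi_l|\le|\Delta_{il}(u^*)|\le2\|\Delta_{il}\|$.

If $i\in J$ and $l\notin J$, it suffices to show $\|\Delta_{il}\|>\omega/4$. Suppose otherwise. Then $|c_i-c_l|\le\omega/8$. Since $B_i$ is within $2s\omega$ of the unit ball in center and radius, we get $|r_i^2-r_l^2|\le3\omega/8$, and hence $|r_i-r_l|\le\omega/4$. Thus $B_l$ is centered in $\Omega$ and is $\omega$-close to $B_i$. This contradicts $l\notin J$, and proves (8).

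Let $\psi$ be the piecewise linear function that takes the value $\psi_i$ at each $h_i\in H$, and vanishes at the endpoints of $H$ and outside $H$. It has at most $N+2$ knots. Its slopes are at most $8/(\omega\lambda)$ in absolute value, by (8) and because the heights of $J$ are at least $s\omega$ from the endpoints.

Integrating by parts twice and using (7),

$$|G_j(z^*)|=\Big|\int\psi\,d\varphi'\Big|=\Big|\int\varphi\,d\psi'\Big|\le(N+2)\,\frac{16}{\omega\lambda}\,(2s+1)M_{n+m}\le N^{150}M_{n+m}.$$

This proves (3), and hence part (i).

**Proof of part (ii).** Delete all clusters that contain an inner ball. By part (i), this changes $G$ by at most $s\Lambda\varepsilon$ above $\Omega$.

Every remaining $q_i$ has constant sign on the floor of $Q(x,\rho)$, and hence on its convex hull, the whole dome. The remaining network is therefore affine on the dome. It is bounded there by its maximum absolute value on the floor, which is at most $(1+s\Lambda)\varepsilon$. Restoring the clusters gives $|G|\le(1+2s\Lambda)\varepsilon\le N\Lambda\varepsilon$. ∎
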